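# Worst-Case Size of Online Coresets for Learning Dynamic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the online coreset method of Li, Shi and Shi, a sample is kept when it cuts the feasible polytope deeply enough, as measured by a threshold $\alpha_0\in(-1,0)$. With $n$ parameters and $K$ samples, their bound on the expected coreset size has order $n(1+\alpha_0)^{-n}\ln K$. We determine how far this coefficient can be lowered at both ends of the threshold range. We consider bounded, persistently exciting regressors and i.i.d. disturbances with polynomially small mass near their bound, with no condition on the shape of the feasible set.

An amortized Grünbaum inequality gives the coefficient $C^n(1+\alpha_0)^{-(n+1)/2}$. For $\alpha_0\le-0.99$, an example shows that only the absolute constant $C$ can be improved. For $\alpha_0\to0$ with $n|\alpha_0|\ge\ln n$, the original exponent is asymptotically exact. There, a periodic input, triangular noise and a true parameter at a vertex of the prior polytope force a coefficient of at least order $e^{(1-o(1))n|\alpha_0|}/\ln n$. Consequently, the worst-case coefficient is polynomial in $n$ exactly when $|\alpha_0|=O(\ln n/n)$.

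## I. Introduction

Set-membership identification describes an unknown system by all parameters that agree with the data and a disturbance bound. Its convergence and sample complexity have been studied extensively [2]–[4]. Since each sample adds two inequalities, an online implementation must also decide which samples to keep.

Li, Shi and Shi [1] base this decision on the position of the new inequalities relative to the centroid of the feasible set. Using an inequality of Letwin and Yaskin [5] (see also [6, Lemma 2.1]), they show that each selection removes at least a fraction $(1+\alpha_0)^n/e$ of the volume. Under an additional shape condition, they deduce a coreset size of order $n(1+\alpha_0)^{-n}\ln K$ [1, Theorems 1 and 3]. The inequality of [5] is sharp for one cut of a cone. However, that cut destroys the cone, so long sequences of cuts might be much more effective.

The closest geometric results concern the approximation of one fixed body. Naszódi, Nazarov and Ryabogin [7] obtain relative error $\varepsilon$ with $2^{O(n)}\varepsilon^{-(n-1)/2}$ vertices. The works [8], [9] pair caps of a body with caps of its polar and bound the product of their volumes. Lemma 1 below is a version of their idea. For coarse approximation about the centroid, Naszódi [6] gives an upper bound, and Huang and Rudelson [10] show that nonsymmetric bodies can need far more facets than symmetric ones.

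These results do not determine the coreset size, because both the body and its centroid change after every selection. A lower bound must also produce its cuts from i.i.d. noise, repeatedly and under persistent excitation. Our contributions are as follows.

1. We prove that $C^n(1+\alpha_0)^{-(n+1)/2}$ selections always suffice to halve the volume (**Theorem 1**). This gives a coreset bound without the shape condition (**Corollary 1**). For $\alpha_0\le-0.99$, a specially constructed symmetric disturbance attains it up to the value of $C$ (**Theorem 2**).
2. For every fixed threshold, we construct systems whose coreset size is exponential in $n$. They use periodic inputs, triangular noise and a true parameter at a vertex of the prior. As $\alpha_0\to0$, their exponent matches that of [1] (**Theorem 3**).
3. Both lower bounds extend to every procedure that maintains the corresponding approximation of the full-data set (**Corollary 2**). We also identify the thresholds for which the worst case is polynomial (**Corollary 3**).

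Section II formulates the problem. Sections III and IV prove the upper and lower bounds. Section V gives consequences, and Section VI concludes.

*Notation:* For a convex body $P\subset\mathbb R^n$, we write $\mu(P)$ for its volume, $g(P)$ for its centroid, $h_P(\xi)=\max_{\theta\in P}\xi\cdot\theta$ for its support function, and $P^\circ=\{\xi:h_P(\xi)\le1\}$ for its polar. The unit ball has volume $\omega_n$. We put $[K]=\{1,\dots,K\}$. The symbols $c,C,c_0,c_1,C_1$ denote positive absolute constants. Throughout, $n\ge2$ and
$$a=|\alpha_0|,\qquad \varepsilon=1+\alpha_0=1-a .$$

## II. Preliminaries and Problem Formulation

Consider one state equation of the system $x_{k+1}=Ax_k+Bu_k+w_k$. Its regressor is $z_k=(x_k,u_k)\in\mathbb R^n$ and its unknown parameter is $\theta_*$. From now on, $w_k$ denotes its scalar disturbance, scaled so that $|w_k|\le1$. All our examples have a single state.

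### A. Preliminaries

*1) The selection rule.* The rule of [1] commutes with translations, so we use parameter coordinates with origin $\theta_*$. The prior $P_0$ is a full-dimensional polytope containing $0$. Sample $k$ imposes
$$z_k\cdot\theta\le t_k^+,\qquad -z_k\cdot\theta\le t_k^-,\qquad t_k^\pm=1\pm w_k .$$
We call $t_k^\pm$ its *slacks*. For a set $S$ of samples, $P_S$ denotes the intersection of $P_0$ with their constraints. Define
$$\psi_P(\xi)=a\,h_P(\xi)+\varepsilon\,\xi\cdot g(P).$$
If $P$ is the current feasible set, the rule selects sample $k$ exactly when
$$t_k^+\le\psi_P(z_k)\quad\text{or}\quad t_k^-\le\psi_P(-z_k). \tag{1}$$
Let $N(K)$ be the number of selections among the first $K$ samples.

A convex body $P'\subset P$ is an *admissible cut* of $P$ if $h_{P'}(\xi)\le\psi_P(\xi)$ for some $\xi\ne0$. When the slacks are positive, each selection produces such a cut.

*2) Convex bodies.* We use the following known facts.

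- **(F1)** Each closed half-space containing $g(P)$ contains at least $1/e$ of the volume of $P$ [11]. Each admissible cut satisfies $\mu(P')\le(1-\varepsilon^n/e)\mu(P)$ [5], [6].
- **(F2)** If $\xi\cdot\theta\ge0$ on $P$, then $\xi\cdot g(P)\ge h_P(\xi)/(n+1)$ [12].
- **(F3)** If $0\in\operatorname{int}P$, then $\mu(P)\mu(P^\circ)\ge c_0^n\omega_n^2$ (Bourgain–Milman [13]). If $g(P)=0$, then $\mu(P)\mu(P^\circ)\le\omega_n^2$ (Blaschke–Santaló [12]).
- **(F4)** For $0\le b<1$, the cap $\{\xi\in S^{n-1}:\xi(1)\ge b\}$ has normalized area at most $\frac12(1-b^2)^{(n-1)/2}$. Indeed, its convex hull lies in a half-ball of radius $\sqrt{1-b^2}$ with the same flat face.

### B. Problem Formulation

An *instance* consists of a system, its inputs, a prior and a disturbance law that satisfy the following assumptions.

**Assumption 1.** The disturbances are i.i.d., and both $-1$ and $1$ lie in their support. For some $C_Q,p>0$, we have $\mathbb P(1-|w_k|<s)\le C_Qs^p$ for all $s>0$.

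**Assumption 2.** For some $b_z,\beta>0$ and some integer $N_u$, we have $\|z_k\|\le b_z$, and the average of $z_kz_k^\top$ over any $N_u$ consecutive steps is at least $\beta^2I$.

Every instance satisfies Assumptions 1–4 of [1] for the equation considered, as well as the tail condition of [1, Theorem 3]. We do not impose the shape condition [1, Assumption 6], either in the upper bound or in the examples. Define
$$\Gamma(n,\alpha_0)=\sup_{\text{instances}}\ \limsup_{K\to\infty}\frac{p\,\mathbb EN(K)}{\ln K}.$$

**Problem 1:** Do long sequences of admissible cuts contract faster than (F1) guarantees?

**Problem 2:** How does $\Gamma(n,\alpha_0)$ depend on the dimension and the threshold?

## III. Amortized Contraction Analysis

### A. Volume Contraction

A cut that removes little volume must add substantial volume to the polar body. The following lemma adapts the cap-product estimates of [8], [9].

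**Lemma 1.** Let $P'\subset P$ be convex bodies with $0\in\operatorname{int}P'$. Suppose that $h_{P'}(\xi)\le(1-\delta)h_P(\xi)$ for some $\xi\neq0$ and $\delta\in(0,1)$. Then
$$\mu(P\setminus P')\,\mu(P'^\circ\setminus P^\circ)\ge c_1^n\delta^{n+1}\omega_n^2 .$$

*Proof.* The product is invariant under invertible linear maps. We may therefore assume that $\xi=e_n$, $h_P(e_n)=1$ and $e_n\in P$. The section $\Sigma=\{y\in\mathbb R^{n-1}:(y,1-\delta)\in P\}$ has $0$ in its interior. The cone from $e_n$ to this section shows that
$$\mu(P\setminus P')\ge\delta\mu(\Sigma)/n .$$

Let $(y,t)\in P'$, so that $t\le1-\delta$. The segment from $(y,t)$ to $e_n$ lies in $P$, which gives $y\in\frac{1-t}{\delta}\Sigma$. For $\eta\in\frac\delta2\Sigma^\circ$ and $1<s\le1+\delta/2$, it follows that
$$\eta\cdot y+st\le\frac{1-t}2+st\le\frac\delta2+\Big(1+\frac\delta2\Big)(1-\delta)\le1 .$$
Thus $(\eta,s)\in P'^\circ$. Since $(\eta,s)\cdot e_n>1$, this point is outside $P^\circ$. Hence
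$$\mu(P'^\circ\setminus P^\circ)\ge(\delta/2)^n\mu(\Sigma^\circ).$$
Multiply the two bounds, apply (F3) to $\Sigma$, and use $\omega_{n-1}\ge\omega_n/2$. ∎

**Theorem 1.** Let $Q_0\supset\dots\supset Q_J$ be convex bodies in $\mathbb R^n$, each an admissible cut of its predecessor. Then
$$J\le C_1^n\,\varepsilon^{-(n+1)/2}\Big(1+\ln\frac{\mu(Q_0)}{\mu(Q_J)}\Big).$$

*Proof.* Group the indices $j$ by the integer part of $\ln(\mu(Q_0)/\mu(Q_j))$. There are at most $1+\ln(\mu(Q_0)/\mu(Q_J))$ groups. Each is an interval $\{i,\dots,i'\}$ with $\mu(Q_i)\le e\,\mu(Q_{i'})$.

Fix a group and put the origin at $g(Q_{i'})$. For $i<j\le i'$, let $\xi$ be the direction of the cut of $P=Q_{j-1}$. By (F1) applied to $Q_{i'}$, the half-space $\{\xi\cdot\theta\le0\}$ contains at least $e^{-2}$ of the volume of $P$. Averaging the nonnegative function $h_P(\xi)-\xi\cdot\theta$ over $P$ gives
$$h_P(\xi)-\xi\cdot g(P)\ge e^{-2}h_P(\xi).$$
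Therefore $\psi_P(\xi)\le(1-\delta)h_P(\xi)$ with $\delta=\varepsilon/e^2$, and Lemma 1 applies.

The sets $Q_{j-1}\setminus Q_j$ are disjoint subsets of $Q_i$. The sets $Q_j^\circ\setminus Q_{j-1}^\circ$ are disjoint subsets of $Q_{i'}^\circ$. By the Cauchy–Schwarz inequality and (F3),
$$(i'-i)\,(c_1^n\delta^{n+1})^{1/2}\omega_n\le\big(\mu(Q_i)\mu(Q_{i'}^\circ)\big)^{1/2}\le\sqrt e\,\omega_n .$$
So each group has at most $C_1^n\varepsilon^{-(n+1)/2}$ elements. ∎

### B. Expected Coreset Size

**Corollary 1.** Let $G=\min\{e\,\varepsilon^{-n},\,C_1^n\varepsilon^{-(n+1)/2}\}$ and $R=\max_{\theta\in P_0}\|\theta\|$. Every instance satisfies
$$\mathbb EN(K)\le G\Big[1+\frac np\Big(1+\ln\big(1+C_Q(b_zR)^pK\big)\Big)\Big].$$
In particular, $\Gamma(n,\alpha_0)\le nG$.

*Proof.* Let $t$ be the smallest slack among the first $K$ samples, and put $\lambda=\min\{1,t/(b_zR)\}$. Almost surely $\lambda>0$. The body $\lambda P_0$ satisfies every constraint, so (F1) and Theorem 1 give $N(K)\le G(1+n\ln(1/\lambda))$. By a union bound,
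$$\mathbb P\big(\ln(1/\lambda)>s\big)\le\min\{1,\,C_Q(b_zR)^pKe^{-ps}\}.$$
Integrating over $s\ge0$ proves the claim. ∎

**Remark 1.** Suppose that the contraction factor per selection in [1, Theorem 1(i)] could be replaced by $e^{-\gamma}$, even with a constant prefactor in the volume bound. The same proof would give $\Gamma\le n/\gamma$. The lower bounds below therefore also limit improvements of that theorem, which has no shape condition.

## IV. Lower Bounds on the Coreset Size

### A. Thresholds Near $-1$

The first example peels a ball in thin layers. Its slacks take widely separated values, so the amplitude of the input controls the location of the cuts.

**Theorem 2.** Let $n\ge2$ and $\varepsilon\le1/100$. There is an instance with $p=1$, deterministic inputs, a symmetric disturbance and $\theta_*$ interior to the prior, such that
$$\liminf_{K\to\infty}\frac{\mathbb EN(K)}{\ln K}\ge\frac12(16\varepsilon)^{-(n+1)/2}.$$

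*Proof.* *Step 1: Construction.* Take the system $x_{k+1}=u_k(1)+w_k$ with $x_1=0$ and $n-1$ inputs, and take $P_0=[-1,1]^n$. Choose a finite set $\Xi\subset S^{n-1}$ containing the coordinate vectors, such that every unit vector has inner product at least $1-\varepsilon$ with some member of $\Xi$.

For an integer $m$, put $\Lambda=e^{10\varepsilon m}$ and $q=|\Xi|e^{-m^2/4}$. Fix $m$ so large that
$$\Lambda\ge2,\qquad 3q/\varepsilon+24|\Xi|m^3/\Lambda\le\tfrac12. \tag{2}$$
Let $w_k$ be symmetric, with $\mathbb P(1-|w_k|=\Lambda^{-j})=(\Lambda-1)\Lambda^{-j}$ for $j\ge1$. Assumption 1 holds with $p=1$ and $C_Q=\Lambda$.

A *sweep of amplitude $H$* runs through all $\xi=(\xi',\xi'')\in\Xi$, where $\xi'\in\mathbb R$. For each, it applies the three inputs $H\xi'e_1$, $H\xi''$ and $0$. The three regressors have norm at most $H+1$. The second is within distance $1$ of $H\xi$, and we call that sample a *$\xi$-probe*.

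Stage $j\ge1$ consists of $m$ layers. Its $i$-th layer consists of $\lceil m^2\Lambda^{j-1}\rceil$ sweeps of amplitude $H_i=(n/\varepsilon)e^{10\varepsilon i}$. Give this layer the index $l=(j-1)m+i$ and the radius $r_l=\Lambda^{-j}/H_i$. Then $r_{l-1}=e^{10\varepsilon}r_l$, also across stages, and we use this relation to define $r_0$. The first $j$ stages contain at most
$$T_j=12|\Xi|m^3\Lambda^{j-1}$$
samples.

The regressors are bounded. Any $6|\Xi|$ consecutive steps contain a whole sweep. Its coordinate probes form a matrix with smallest singular value at least $H-\sqrt n\ge1$. Thus Assumption 2 holds.

*Step 2: Outer radius.* Let $R_l$ be the largest norm of a feasible point after layer $l$. Call a layer of stage $j$ *complete* if, for each $\xi\in\Xi$, it contains a $\xi$-probe with $t^+=\Lambda^{-j}$. A single probe has this slack with probability at least $\Lambda^{1-j}/4$. So a layer is incomplete with probability at most $q$, independently of the past.

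Suppose that layer $l$ is complete and has amplitude $H$. Let $\theta$ attain $R_l$. Since $1\le\varepsilon H$, some probe in the layer satisfies
$$t^+=Hr_l,\qquad z\cdot\theta\ge(1-2\varepsilon)HR_l,\qquad\|z\|\le(1+\varepsilon)H.$$
If it was selected, then $z\cdot\theta\le t^+$. Otherwise (1) gives $t^+>a\,z\cdot\theta-\varepsilon\|z\|R_{l-1}$. In both cases,
$$(1-3\varepsilon)R_l\le r_l+\varepsilon(1+\varepsilon)R_{l-1}. \tag{3}$$
As $\varepsilon\le1/100$, this implies $R_l/r_l\le1+4\varepsilon+1.2\,\varepsilon R_{l-1}/r_{l-1}$.

Put $D_l=\max\{0,R_l/r_l-1-6\varepsilon\}$. Then $D_l\le D_{l-1}/4$ on complete layers. On every layer, $R_l\le R_{l-1}$ gives $D_l\le2D_{l-1}+1$. Hence $\mathbb ED_l\le\frac12\mathbb ED_{l-1}+q$. By Markov's inequality, for all large $l$,
$$\mathbb P\big(R_l\ge(1+7\varepsilon)r_l\big)\le3q/\varepsilon. \tag{4}$$

*Step 3: Counting.* Let layer $l$ belong to stage $j$. Consider the event that all slacks before stage $j$ are at least $\Lambda^{1-j}$ and all slacks in stage $j$ are at least $\Lambda^{-j}$. It fails with probability at most
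$$T_{j-1}\Lambda^{1-j}+T_j\Lambda^{-j}=24|\Xi|m^3/\Lambda.$$

On this event, every sample preceding layer $l$ is satisfied on the centered ball of radius $r_{l-1}/(1+\varepsilon)\ge(1+7\varepsilon)r_l$. For large $l$, this ball lies in $P_0$. Also, every sample in layer $l$ is satisfied on the centered ball of radius $r_l/(1+\varepsilon)$.

By (2) and (4), with probability at least $1/2$ this event holds and layer $l$ removes the entire sphere of radius $(1+7\varepsilon)r_l$. Each selected sample removes at most two caps of that sphere, to which (F4) applies with
$$b=\frac1{(1+\varepsilon)(1+7\varepsilon)},\qquad 1-b^2\le16\varepsilon.$$
The layer then contains at least $(16\varepsilon)^{-(n-1)/2}$ selections.

By the bound $T_j$, at least $\ln K/(10\varepsilon)-O(1)$ layers end before time $K$. The lower limit is therefore at least $(16\varepsilon)^{-(n-1)/2}/(20\varepsilon)$, which implies the claim. ∎

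### B. Periodic Inputs and Thresholds Near $0$

We now use the *triangular disturbance*, with density $(1-w)/2$ on $[-1,1]$. Nonsymmetric laws are allowed in [1, Remark 1]. For $0\le s\le2$,
$$s/2\le\mathbb P(t^+\le s)\le s,\qquad\mathbb P(t^-\le s)=s^2/4. \tag{5}$$
Assumption 1 holds with $p=1$. Small slacks almost always occur on the positive side, so the input determines which side of the feasible set is cut. We first reduce the lower bound to a static geometric problem.

**Definition 1.** Let $\Delta\subset\mathbb R^{n-1}$ be a full-dimensional polytope that is the convex hull of $0$ and a base in the hyperplane $\{\ell\cdot y=1\}$. Nonzero vectors $v_1,\dots,v_M$ and points $y_1,\dots,y_M$ of the base form a *configuration of size $M$ and margin $\sigma\in(0,1]$* if the following hold.

- **(C1)** $v_i\cdot y_i\le1$ for all $i$, and $v_j\cdot y_i\le0$ for $j\ne i$.
- **(C2)** The set $\{y\in\Delta:v_j\cdot y\le0\text{ for all }j\}$ has at least half the volume of $\Delta$.
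- **(C3)** $a\,v_i\cdot y_i+\varepsilon\,v_i\cdot\bar y\ge\sigma$ for all $i$, whenever $\bar y$ is the mean of a probability law with density at most $4$ relative to the uniform law on $\Delta$.

**Proposition 1.** Let $n\ge4$, and suppose that such a configuration exists. Then there is an instance with a periodic input, the triangular disturbance and $\theta_*$ at a vertex of the prior, such that
$$\liminf_{K\to\infty}\frac{\mathbb EN(K)}{\ln K}\ge\frac{cM}{\ln(n/\sigma)} .$$

*Proof.* *Step 1: Construction.* Put
$$\eta=\sigma/500,\qquad L=\lceil240(n+1)/\eta\rceil,\qquad T=M+n+1.$$
For $\delta>0$, let $\lambda=(\eta-\delta)/(\eta+\delta)$ and $\Delta_\delta=\{y\in\Delta:v_j\cdot y\le-\delta\,\ell\cdot y\text{ for all }j\}$. By (C2), we can fix $\delta$ so small that
$$\delta\le\frac{\eta}{960(n+1)T},\qquad1-\lambda+\delta\le\frac\sigma2,\qquad\lambda^n\mu(\Delta_\delta)\ge\frac38\mu(\Delta). \tag{6}$$
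Choose $\zeta>0$ with $\zeta\|y\|\le\delta\,\ell\cdot y$ on $\Delta$. The input repeats the $T$ values
$$v_1,\dots,v_M,\quad\eta\ell,\quad\zeta e_1,\dots,\zeta e_{n-1},\quad0 .$$
Samples with input $\eta\ell$ are called *base samples*. Those with one of the last $n$ inputs are called *auxiliary*.

The system is $x_{k+1}=(2/\zeta)u_k(n-1)+w_k$ with $x_1=0$. Its state is bounded by a constant $X$, and it lies in $[1,3]$ at the last step of each period. The $n$ auxiliary regressors of a period thus form a bounded matrix whose determinant has absolute value at least $\zeta^{n-1}$. This proves Assumption 2 with $N_u=2T$.

The prior is the pyramid
$$P_0=\{(\theta_1,y):y\in\Delta,\ |\theta_1|\le(\delta/X)\,\ell\cdot y\}.$$
For every $k$ and every $\theta=(\theta_1,y)\in P_0$,
$$|z_k\cdot\theta-u_k\cdot y|\le\delta\,\ell\cdot y. \tag{7}$$

*Step 2: A likely event.* Fix $i\in[M]$ and a large integer $m$, and put $\kappa=1/(Lm)$. Let $\mathcal E_i$ be the event that all of the following hold.

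- (a) Every $v_i$-sample in the first $m$ periods has $t^+\ge1/(20m)$.
- (b) Some base sample in the first $Lm$ periods has $t^+\le6\kappa$.
- (c) Some $v_i$-sample in periods $Lm+1,\dots,2Lm$ has $t^+\le6\kappa$.
- (d) Every base sample in the first $2Lm$ periods has $t^+\ge\kappa/40$.
- (e) Every sample in the first $2Lm$ periods has $t^+\ge\kappa/(40T)$ and $t^-\ge\kappa^{3/4}$.

By (5), conditions (b) and (c) each fail with probability at most $e^{-3}<1/20$. By union bounds, each other condition fails with probability at most $1/20+o(1)$ as $m\to\infty$. Hence $\mathbb P(\mathcal E_i)\ge2/3$ for large $m$.

*Step 3: A selection is forced.* We prove the following claim on $\mathcal E_i$, for large $m$.

*Claim.* Let $S$ be a set of samples from the first $2Lm$ periods that contains no $v_i$-sample after period $m$. Suppose that the sample in (b) satisfies $t^+\ge\psi_{P_{S'}}(z)$ for some $S'\subset S$. Then the sample in (c) satisfies $t^+<\psi_{P_S}(z)$.

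Let $s$ be the maximum of $\ell\cdot y$ on $P_S$, so that $P_S\subset sP_0$. By (7), the regressor in (b) satisfies $z\cdot\theta\ge\frac\eta2\ell\cdot y\ge0$ on $P_0$. The hypothesis and (F2) give $6\kappa\ge\eta s/(2(n+1))$. Thus
$$s\le\bar s:=12(n+1)\kappa/\eta\le1/(20m).$$

On $\bar sP_0$, we have $|z_k\cdot\theta|=O(\kappa)$ for every sample, and $|z_k\cdot\theta|\le2\delta\bar s\le\kappa/(40T)$ for auxiliary samples. By (e), all negative-side constraints and all auxiliary constraints hold on $\bar sP_0$. Within this set, only the positive-side constraints of base samples and $v_j$-samples need to be checked.

By (C1) and (a), the point $(0,ry_i)$ satisfies all $v_j$-constraints in $S$ when $0\le r\le\bar s$. By (d), it also satisfies the base constraints when $r=\kappa/(40\eta)$. Therefore
$$s\ge\kappa/(40\eta). \tag{8}$$

Each base sample in $S$ is satisfied at a point with $\ell\cdot y=s$. Its slack is consequently at least $(\eta-\delta)s=(\eta+\delta)\lambda s$, so its constraint holds throughout $\lambda sP_0$. Together with (7), this gives
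$$(0,\lambda sy_i)\in P_S,\qquad\lambda s\,\{(\theta_1,y)\in P_0:y\in\Delta_\delta\}\subset P_S. \tag{9}$$

Under the uniform law on $P_0$, the coordinate $y$ has density $\frac n{n-1}\ell\cdot y\le\frac32$ relative to the uniform law on $\Delta$. This radial weight does not change the probability of $\Delta_\delta$, which is defined by homogeneous inequalities. Hence (6) and (9) give $\mu(P_S)\ge\frac38\mu(sP_0)$.

For a uniform point of $P_S$, the law of $y/s$ therefore has relative density at most $4$. Let $\bar y$ be its mean. For the regressor $z$ in (c), condition (C3) and (6)–(9) yield
$$\psi_{P_S}(z)\ge a\lambda s\,v_i\cdot y_i+\varepsilon s(v_i\cdot\bar y-\delta)\ge\frac{s\sigma}2\ge\frac{\sigma\kappa}{80\eta}>6\kappa .$$
This proves the claim.

*Step 4: Counting.* Let $S$ be the set selected before the sample in (c). If the sample in (b) was selected, its hypothesis in the claim holds with $S'=S$. Otherwise it holds with $S'$ equal to the coreset at the time of its rejection.

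Thus, on $\mathcal E_i$, the rule selects some $v_i$-sample in periods $m+1,\dots,2Lm$. Summing over $i$ gives at least $2M/3$ expected selections in these periods. Now take $m=(2L)^j$ for all large $j$, and use $\ln(2L)\le C\ln(n/\sigma)$. ∎

**Theorem 3.** In each case below, there is an instance with a periodic input, the triangular disturbance and $\theta_*$ at a vertex of the prior, for which $\liminf_{K\to\infty}\mathbb EN(K)/\ln K$ is at least the displayed quantity.

(i) For any $a\in(0,1)$ and $n\ge2+16/a^2$:
$$\frac{c\,e^{-2\sqrt n}}{\ln(n/\varepsilon)}\,(1-a^2)^{-(n-3)/2}.$$

(ii) For $a\le a_0$ and $an\ge\ln n$, where $a_0>0$ is an absolute constant:
$$\frac{c}{\ln n}\,e^{(1-f(a))an},\qquad f(a)=\frac{C\ln\ln(1/a)}{\sqrt{\ln(1/a)}}\le\frac12 .$$

*Proof.* Put $d=n-2$. In each case we construct a configuration and apply Proposition 1.

*(i)* Let $b=a-4\varepsilon/\sqrt d>0$ and $q=(1-b^2)^{(d-1)/2}$. By (F4), a maximal set of unit vectors in $\mathbb R^d$ with pairwise inner products at most $b$ has at least $2/q$ members. Choose $M=\max\{1,\lfloor1/(2q)\rfloor\}\ge1/(4q)$ of them, denoted $\xi_1,\dots,\xi_M$.

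Let $W$ be an origin-symmetric polytope inside the unit ball that contains these vectors and at least half the volume of the ball. Take
$$\Delta=\operatorname{conv}\big(\{0\}\cup(W\times\{1\})\big),\qquad v_i=(\xi_i,-b),\qquad y_i=(\xi_i,1).$$
Condition (C1) is immediate. By (F4), each inequality $v_i\cdot y\le0$ removes at most a fraction $q$ of $\Delta$. By symmetry, it also removes at most half. This gives (C2).

Write $y=(y',y'')$ with $y'\in\mathbb R^d$. The uniform mean of $(\xi_i\cdot y')^2$ on $\Delta$ is at most $2/d$. Under a law as in (C3), it is at most $8/d$, so $v_i\cdot\bar y\ge-b-3/\sqrt d$. Thus (C3) holds with
$$\sigma=a(1-b)-\varepsilon(b+3/\sqrt d)=\varepsilon/\sqrt d .$$
Finally, $1-b^2\le(1-a^2)(1+4/\sqrt d)$ gives $1/q\ge e^{-2\sqrt n}(1-a^2)^{-(n-3)/2}$.

*(ii)* Let $\Delta=\{y\ge0:\mathbf 1\cdot y\le1\}\subset\mathbb R^{d+1}$, with coordinates indexed by $0,\dots,d$. Put
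$$\tau=\Big(\ln\frac1{2ea}\Big)^{-1/2},\qquad b=a(1-2\tau)-\frac5d,\qquad\nu=bd,\qquad r=\lceil\tau\nu\rceil .$$
When $a_0$ is small enough, $\tau$ is small, $n\ge1/a$, and $\tau an\ge\sqrt{\ln n}\ge6$. It follows that
$$\nu\ge(1-3\tau)an,\qquad1\le\tau\nu\le r\le2\tau\nu\le\nu.$$

For each $r$-element set $I\subset[d]$, define
$$v_I=\mathbf 1_I-e_0-b\mathbf 1,\qquad y_I=\tau e_0+\frac{1-\tau}r\mathbf 1_I .$$
Then $v_I\cdot y_I=1-2\tau-b$. Moreover, $v_{I'}\cdot y_I\le0$ whenever $|I\cap I'|\le\tau r$.

We choose the sets by the greedy Gilbert–Varshamov argument. Let $r'=\lceil\tau r\rceil\ge\tau^2\nu$. For fixed $I$, the fraction of $r$-sets that share at least $r'$ elements with $I$ is at most
$$\binom r{r'}\Big(\frac rd\Big)^{r'}\le\Big(\frac{er}{\tau d}\Big)^{r'}\le(2ea)^{\tau^2\nu}=e^{-\nu}.$$
Hence there are at least $e^\nu$ sets with pairwise intersections smaller than $\tau r$. Every subfamily satisfies (C1).

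For $y$ uniform on $\Delta$, the ratio $(\mathbf 1_I\cdot y)/(\mathbf 1\cdot y)$ is distributed as the $r$-th smallest of $d$ independent uniform variables on $[0,1]$. Chernoff's bound gives
$$\mathbb P(v_I\cdot y>0)=\mathbb P\big(\mathrm{Bin}(d,b)<r\big)\le e^{-\nu}\Big(\frac{e\nu}r\Big)^r\le q:=\exp\Big(-\nu+2\tau\nu\ln\frac e{2\tau}\Big).$$
For small $a_0$, we have $e^{-\nu}\le q\le1/2$. Keep $M=\lfloor1/(2q)\rfloor\ge1/(4q)$ of the sets. A union bound proves (C2).

On $\Delta$, we have $v_I\cdot y\ge-y(0)-b$, and the uniform mean of $y(0)$ is $1/n$. The expression in (C3) is therefore at least
$$a(1-2\tau-b)-\varepsilon(b+4/d)\ge a(1-2\tau)-b-4/d=1/d.$$
So we may take $\sigma=1/d$. Finally,
$$\ln\frac1q\ge\Big(1-3\tau-2\tau\ln\frac e{2\tau}\Big)an\ge(1-f(a))an .\qquad∎$$

**Remark 2.** For small $a$, the ball in (i) gives only the exponent $a^2n/2$. The simplex reaches $an$ because of its distinguished coordinate. Placing mass $\tau$ there protects $y_I$ from all the other cuts, while reducing its own height by only $2\tau$.

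**Remark 3.** Theorems 2 and 3 are worst-case statements for large $K$. Their excitation constants depend on $n$ and $\alpha_0$, and the input period in Theorem 3 exceeds $M$. They make no claim about uniform disturbances.

## V. Extensions and Discussion

### A. Extension to Other Selection Procedures

Call $S\subset[K]$ *faithful at time $K$* if
$$g(P_S)+a\big(P_S-g(P_S)\big)\subset P_{[K]} . \tag{10}$$
This says that $P_S$ approximates the full-data set within a factor $1/a$ about its own centroid. The left side has support function $\psi_{P_S}$. Thus (10) requires $t_k^\pm\ge\psi_{P_S}(\pm z_k)$ for all $k\le K$, whereas rule (1) tests only the newest sample.

**Corollary 2.** Let $S_k$ be faithful at time $k$ for every $k$. These sets may be chosen with hindsight and need not be nested. The lower bounds of Theorems 2 and 3 hold with $N(K)$ replaced by $|S_1\cup\dots\cup S_K|$. Conversely, every instance admits nested faithful sets that obey the bound of Corollary 1.

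*Proof.* For Theorem 2, let $R_l$ be the largest norm in $P_S$, where $S$ is the set held at the end of a complete layer $l$. Faithfulness gives (3) with $R_l$ in place of $R_{l-1}$. Hence $R_l<(1+7\varepsilon)r_l$, and Step 3 of that proof applies.

For Theorem 3, apply the claim in Proposition 1 with $S'=S=S_{2LmT}$. On $\mathcal E_i$, faithfulness forces this set to contain a $v_i$-sample after period $m$. The counting is unchanged.

For the converse, after each arrival add past or present samples satisfying (1), one at a time, until none remains. A selected sample never satisfies (1) again, so the process stops at a faithful set. Every addition is an admissible cut, and the proof of Corollary 1 applies. ∎

### B. Growth Exponent and Choice of Threshold

**Corollary 3.**

(i) Let $\varphi(\alpha_0)$ be either the lower or the upper limit of $n^{-1}\ln\Gamma(n,\alpha_0)$ as $n\to\infty$. Then $\varphi(\alpha_0)>0$ for every $\alpha_0\in(-1,0)$, and
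$$\lim_{\alpha_0\to-1}\frac{\varphi(\alpha_0)}{-\ln(1+\alpha_0)}=\frac12,\qquad\lim_{\alpha_0\to0}\frac{\varphi(\alpha_0)}{-\ln(1+\alpha_0)}=1 .$$

(ii) For thresholds $\alpha_0(n)\in(-1,0)$, the quantity $\Gamma(n,\alpha_0(n))$ is polynomially bounded if and only if $|\alpha_0(n)|=O(\ln n/n)$.

*Proof.* Positivity follows from Theorem 3(i). The two limits follow from Corollary 1, combined with Theorem 2 and Theorem 3(ii), respectively.

In (ii), sufficiency follows from $\Gamma\le en(1-a)^{-n}$. For necessity, suppose that $an/\ln n\to\infty$ along a subsequence. Where $a\le a_0$, Theorem 3(ii) gives superpolynomial growth. Where $a>a_0$, Theorem 3(i) gives exponential growth, because one factor $(1-a^2)^{-1}\ge1/(2\varepsilon)$ absorbs the term $\ln(1/\varepsilon)$. ∎

## VI. Conclusion and Future Directions

Without a shape condition, the exponent $-n\ln(1+\alpha_0)$ in the coreset bound of [1] can asymptotically be halved, and no more, as $\alpha_0\to-1$. As $\alpha_0\to0$, it cannot be reduced by any fixed proportion. No fixed threshold avoids exponential dependence on the dimension in the worst case.

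The exact exponent at intermediate thresholds remains open. It is also open whether the bound of Theorem 3(ii) can be attained with a symmetric disturbance and an interior true parameter.
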